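# Executable LTLf Synthesis on Acyclic C² Golog Programs with Finite but Unbounded Object Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofmann and Claßen showed that LTLf synthesis is decidable for ground, situation-determined Golog programs over acyclic action theories in the two-variable logic C². Their policies take the actual world as an argument, so an agent with incomplete information generally cannot execute them. We prove that synthesis is decidable for the same programs when the policy may depend only on what the agent has perceived. The agent has perfect recall and notices every action, but need not learn which action it was. Between actions, it may freely apply exact, C²-definable probes to the objects it knows, and the answers may contain new objects. Each world has finitely many perceivable objects, but their number is not bounded. If a successful policy exists, a computable one can be constructed. Otherwise, a set of worlds of computably bounded size already admits none. The problem becomes undecidable with a single rationed probe, with adversarial sensor noise, or with a second agent.

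## 1 Introduction

An agent that enters an unfamiliar place rarely knows which objects it will meet. Consider a maintenance robot that has to stop a leak. It sees two valves, but to learn which one feeds the leak, it must follow a pipe through the building. Each inspection reveals a new segment to inspect, some inspections require a physical action first, and the length of the pipe is unknown. Meanwhile, the environment may change things in ways that the robot does not see. Propositional synthesis under partial observability (De Giacomo and Vardi 2016) does not cover such tasks, because it needs all possible observations to be listed in advance.

Golog (Levesque et al. 1997) can describe domains with arbitrarily many objects and an incompletely known initial state. Hofmann and Claßen (2025) gave a decision procedure for LTLf synthesis on an expressive class of Golog programs. However, their policies are functions of the actual world. For our robot, "close the correct valve" counts as a solution even if the robot has no sensors. Their procedure thus decides whether every world has some way to succeed. An agent needs one way to succeed in all the worlds that it cannot tell apart. This requirement is known as *epistemic feasibility* (Sardina et al. 2004).

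We decide this stronger problem for the whole class of Hofmann and Claßen: ground, situation-determined programs over acyclic C² theories. The agent senses by *probes*, which take a known object and return the objects related to it by a C² formula. Probes are exact and may be used freely between actions. In Golog terms, they are sensing actions under an iterated pick operator over an unbounded domain. Physical actions may be indistinguishable to the agent. We assume that each world has finitely many perceivable objects, with no bound on their number. Under these assumptions, Theorem 1 shows that:

- the existence of a successful executable policy is decidable;
- if there is such a policy, a computable one can be constructed;
- if there is none, then a set of at most $M$ worlds already has none, where $M$ is computable.

Theorem 2 shows that rationed probes, noise, and a second agent each make the problem undecidable.

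The usual subset construction over a finite abstraction does not suffice here. The agent can have infinitely many states of knowledge, and the number of actions it needs may be unbounded across worlds. Our main technical result is that the environment nevertheless gains nothing from revealing the world in many small steps. If the agent can win whenever it is shown at most a certain computable number of different sensor readings, each of arbitrary size, then it can always win. The bounded game reduces to a satisfiability test in an extension of C².

Section 2 reviews related work and Section 3 collects the results that we build on. Section 4 defines and solves the problem, Section 5 works through the pipe example, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

Decidable verification of Golog programs has been obtained by restricting the base logic, the effects, and the pick operator (Claßen et al. 2014). Zarrieß and Claßen (2016) introduced acyclic theories and their finite abstraction, which Hofmann and Claßen (2025) turned into a game arena. We use that arena as a black box. Plans that an agent can follow on the basis of its sensors were characterized by Levesque (1996) and Sardina et al. (2004). Decidability is known for verifying certain knowledge-based programs over description logic actions (Zarrieß and Claßen 2015), and for theories that bound the number of atoms the agent considers possibly true (De Giacomo, Lespérance, and Patrizi 2013). Our problem asks for a policy to be found and imposes no such bound.

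Finite games of imperfect information are solved by subset constructions (Reif 1984; Chatterjee et al. 2007), which also underlie LTLf synthesis under partial observability (De Giacomo and Vardi 2016; Alon et al. 2026). For infinite-state games, there are methods that refine or learn an abstraction (Dimitrova and Finkbeiner 2008; Pan et al. 2026). We know of no earlier decision procedure that covers unbounded object discovery in a changing first-order world with hidden actions.

Probes resemble the access methods of database theory. From query determinacy and plan generation (Nash, Segoufin, and Vianu 2010; Benedikt, ten Cate, and Tsamoura 2016), we borrow the idea of describing indistinguishable structures by copies of the vocabulary that agree on a closed set of accessible objects. In that work the database is static and there is no opposing player. We also use Ramsey's theorem to obtain idempotents, as Büchi (1962) did, and we cut loops out of a remembered play in the manner of Ehrenfeucht and Mycielski (1979).

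## 3 Preliminaries

We follow the notation of Hofmann and Claßen (2025) and recall only what is needed.

### 3.1 Golog Programs and Policies

Objects are drawn from a countably infinite set $\mathcal N$ of standard names. Fluents have arity at most two. A *world* $w$ interprets the fluents after every finite sequence $z$ of actions, called a *trace*. We write $w\models\phi$ for $w,\langle\rangle\models\phi$. A *C²-fluent formula* is built from fluents, equality, names, Boolean connectives, and counting quantifiers, using only the variables $x$ and $y$.

A *basic action theory* $\mathcal D$ consists of a finite set $\mathcal D_0$ of C²-fluent sentences and one successor state axiom per fluent. Every initial interpretation that satisfies $\mathcal D_0$ determines a world that satisfies $\mathcal D$. Each effect has a *context condition*, which says whether it occurs, and an *effect descriptor*, which says which objects it affects. Both are in C² for ground actions. The theory is *acyclic* if the relation "$F'$ occurs in an effect descriptor of $F$" has no cycle. A fluent is *rigid* if no action changes it.

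A *program* $\mathcal G=(\mathcal D,\delta)$ is built from ground actions and C² tests by sequence, choice, interleaving, and iteration. Throughout, $\mathcal D$ is acyclic and $\mathcal G$ is *situation-determined*, meaning that in each world the trace determines the remaining program. It therefore makes sense to say that an action is *enabled* after $z$ in $w$, or that $z$ is *final* in $w$. The finitely many actions of $\delta$ are partitioned into controllable actions $\mathcal A_C$ and environment actions $\mathcal A_E$. The goal $\Phi$ is an LTLf formula whose atoms are C²-fluent sentences.

**Definition 1 (Policy).** Let $\mathcal W$ be a set of worlds that satisfy $\mathcal D$. A *policy* $\pi$ for $\mathcal W$ assigns a set $\pi(w,z)$ of enabled actions to each $w\in\mathcal W$ and each trace $z$ that is *reachable* in $w$. The empty trace is reachable, and so is $z\cdot\alpha$ if $z$ is reachable and $\alpha\in\pi(w,z)$. The set $\pi(w,z)$ must contain all enabled environment actions and may be empty only if $z$ is final.

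A reachable trace $z$ is a *stop* if it is final and $\pi(w,z)\subseteq\mathcal A_E$. The policy is *successful* if, in each $w\in\mathcal W$,

1. every stop satisfies $\Phi$, and
2. every infinite action sequence whose prefixes are all reachable contains infinitely many stops.

When $\mathcal W$ contains all models of $\mathcal D$, these are the terminating policies satisfying $\Phi$ of Hofmann and Claßen.

### 3.2 The Game Arena

The next lemma summarizes the construction of Hofmann and Claßen (2025, Section 4 and its proofs), which rests on the regression of Zarrieß and Claßen (2016).

**Lemma 1.** *From $\mathcal G$ and $\Phi$, one can compute a finite deterministic transition system with action-labelled edges, states $S$, initial states $S_0$, final states $S_F$, and accepting states $S_A$. One can also compute a C²-fluent sentence $\iota_s$ for each $s\in S_0$, and a C²-fluent formula $\phi_s$ for each $s\in S$ and each C²-fluent formula $\phi(x,y)$. For every $w\models\mathcal D$:*

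1. *$w\models\iota_s$ for exactly one $s\in S_0$, which we call $s_w$.*
2. *A trace $z$ labels a path from $s_w$ iff the program can perform $z$ in $w$.*
3. *If this path ends in $s$, then $z$ is final in $w$ iff $s\in S_F$, and $z$ satisfies $\Phi$ in $w$ iff $s\in S_A$. Moreover, $w,z\models\phi(o,o')$ iff $w\models\phi_s(o,o')$, for all names $o,o'$.*

A state contains a type $\tau$ and a set $E$ of accumulated effects. The sentence $\iota_s$ is the conjunction of the regressed elements of $\tau$, and $\phi_s$ is the regression $\mathcal R[E,\phi]$. We use acyclicity only through Lemma 1.

### 3.3 Satisfiability and Finite Games

Benedikt, Kostylev, and Tan (2020, Corollary 5) proved that satisfiability is decidable for two-variable logic with ultimately periodic counting. This logic contains C² and the quantifiers "for finitely many" and "for infinitely many". We need the following consequence.

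**Lemma 2.** *It is decidable whether a positive Boolean combination of C²-fluent sentences and statements "the unary predicate $P$ is finite" has a model over $\mathcal N$.*

We also use the theorem of Büchi and Landweber (1969). Suppose that two players alternately pick letters from finite alphabets, with perfect information and an $\omega$-regular winning condition. Then one of them has a finite-state winning strategy, and the winner and the strategy can be computed.

## 4 Approach

We begin by specifying what the agent perceives.

**Definition 2 (Sensor Model).** A *sensor model* consists of

- a rigid unary fluent $\mathit{Obj}$, which holds of the perceivable objects;
- a finite set $K_0\subseteq\mathcal N$ of initially known names;
- a finite set $\Sigma$ of *probes*, which are C²-fluent formulas of the form $\mathit{Obj}(y)\wedge\phi(x,y)$;
- a labelling $\lambda:\mathcal A_C\cup\mathcal A_E\to\Lambda$, where $\Lambda$ is finite.

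A world is *admissible* if it satisfies $\mathcal D$ and $\mathit{Obj}$ is finite in it.

Applying a probe $\sigma$ to a known object $o$ returns all $o'$ for which $\sigma(o,o')$ currently holds. These objects then become known. Probes do not change the world and are not part of the trace. When an action $\alpha$ occurs, the agent learns only $\lambda(\alpha)$. Fluents other than $\mathit{Obj}$ may have infinite extensions, and actions may affect infinitely many objects.

Since probes are free, the agent may as well exhaust them after each action. To formalize this, call a set $V\subseteq\Sigma\times\mathcal N\times\mathcal N$ a *view*, and let
$$V|K=\{(\sigma,o,o')\in V\mid o\in K\}.$$
The set $K$ is *closed* under $V$ if $V|K\subseteq\Sigma\times K\times K$. A *reading* is a pair $r=(K,R)$, where $K\supseteq K_0$ is a finite set of names and $R\subseteq\Sigma\times K\times K$. We call $K(r)=K$ its *domain*. The reading *fits* $V$ if $V|K=R$.

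**Definition 3 (Observation).** Let $w$ be admissible. The view after $z$ is
$$V=\{(\sigma,o,o')\mid w,z\models\sigma(o,o')\}.$$
The reading after $z$ is $r_z=(K,V|K)$, where $K$ is the least set that is closed under $V$ and contains the domain of the previous reading, or $K_0$ if $z$ is empty. With a new label $\#$, we define
$$\mathrm{obs}(w,\langle\rangle)=(\#,r_{\langle\rangle}),\qquad \mathrm{obs}(w,z\cdot\alpha)=\mathrm{obs}(w,z)\cdot(\lambda(\alpha),r_{z\cdot\alpha}).$$

Each reading is obtained by finitely many probe applications with finite answers.

**Definition 4 (Executable Synthesis Problem).** A policy $\pi$ is *executable* if $\pi(w,z)\cap\mathcal A_C$ depends only on $\mathrm{obs}(w,z)$. Given $\mathcal G$, $\Phi$, and a sensor model, the problem is to find a successful executable policy for the set of all admissible worlds.

This includes the problem of Hofmann and Claßen. Take a fresh $\mathit{Obj}$ that holds only of a known name $c$, an injective $\lambda$, and the probes $\mathit{Obj}(y)\wedge\iota_s$ for $s\in S_0$. The observation then reveals $s_w$ and $z$. By Lemma 1, any successful policy can be made executable by copying its behaviour from one representative world for each initial state.

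In Sections 4.1–4.4, $\mathcal W$ is an arbitrary set of admissible worlds.

### 4.1 The Observation Game

We first express Definition 1 as a condition on infinite paths. For $s\in S$ and $U\subseteq\mathcal A_C$, let $\mathrm{act}(s,U)$ consist of $U$ and the environment actions enabled in $s$. The pair $(s,U)$ *rests* if $s\in S_F$ and $U=\emptyset$. It is *faulty* if

- $U$ contains an action that is not enabled in $s$, or
- $\mathrm{act}(s,U)=\emptyset$ and $s\notin S_F$, or
- it rests and $s\notin S_A$.

Let $Q$ consist of $S$, a new start state $\hat s$ for each $s\in S_0$, and an error state $\mathit{err}$. Pairs with these new states never rest. Put $n=|Q|$. We define step relations $\Delta(U,l)\subseteq Q\times Q$ as follows.

- For $l\in\Lambda$, the relation $\Delta(U,l)$ consists of all $(s,s')$ such that $(s,U)$ is not faulty and $s\xrightarrow{\alpha}s'$ for some $\alpha\in\mathrm{act}(s,U)$ with $\lambda(\alpha)=l$.
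- The relation $\Delta(U,\#)$ consists of all $(\hat s,s)$, all $(s,\mathit{err})$ with $(s,U)$ faulty, and $(\mathit{err},\mathit{err})$.

For $q\in S$, let $V^w_q=\{(\sigma,o,o')\mid w\models\sigma_q(o,o')\}$. By Lemma 1, this is the view after any trace that leads from $s_w$ to $q$. For the new states, let $V^w_q=\emptyset$.

**Definition 5 (Histories and Strategies).** A *history* is a finite or infinite sequence of *steps* $(U_t,l_t,r_t)$, for $t\ge1$. Here $U_t\subseteq\mathcal A_C$, $l_t\in\Lambda\cup\{\#\}$, and $r_t=(K_t,R_t)$ is a reading with $K_{t-1}\subseteq K_t$. Step $t$ is a *discovery* if $K_t\ne K_{t-1}$. The history is *exact* if each $K_t$ is the least superset of $K_{t-1}$ that is closed under $R_t$.

A *run* of $w$ on the history is a sequence $q_0,q_1,\dots$ such that $q_0=\hat s_w$ and, for each step $t$,
$$(q_{t-1},q_t)\in\Delta(U_t,l_t)\quad\text{and}\quad r_t\text{ fits }V^w_{q_t}.$$
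An infinite run is *good* if $(q_{t-1},U_t)$ rests for infinitely many $t$.

A *strategy* $f$ maps finite histories to subsets of $\mathcal A_C$. A history *follows* $f$ if each $U_t$ is the value of $f$ on the preceding steps. The strategy *wins* a class of histories if, on each infinite history in the class that follows $f$, every run of every $w\in\mathcal W$ is good.

In a history that is not exact, the environment volunteers objects that the agent has not found. The agent can always ignore them.

**Lemma 3.** *The following are equivalent:*

1. *There is a successful executable policy for $\mathcal W$.*
2. *Some strategy wins all exact histories.*
3. *Some strategy wins all histories.*

*An algorithm for a strategy as in (2) yields an algorithm that computes the choices of a policy as in (1) from the observations.*

### 4.2 Beliefs

The *belief* after a finite history $h$ is
$$B(h)=\{(w,q)\mid w\in\mathcal W\text{ has a run on }h\text{ that ends in }q\}.$$
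If $B(h)\subseteq B(g)$, then appending the same step to $h$ and $g$ preserves the inclusion.

There may be infinitely many beliefs. They need not shrink over time, because the state moves. Nor can the agent merge its readings into one description of the world, since it does not know in which state each was taken. Nevertheless, beliefs cannot avoid inclusion for long.

**Lemma 4.** *There is a number $N$, computable from $n$, with the following property. If $B(h)\neq\emptyset$, then among any $N$ distinct prefixes of $h$ there are $g$ and $g'$ such that $g$ is a proper prefix of $g'$ and $B(g')\subseteq B(g)$.*

The number $N$ depends neither on $\mathcal W$ nor on the size of the readings.

### 4.3 Bounding the Number of Readings

Let $L=2Nn$. A history is *bounded* if it contains at most $L$ distinct readings. Its length and the size of its readings are unrestricted.

**Proposition 1.** *If some strategy wins all bounded histories, then some strategy wins all exact histories.*

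The new strategy runs the old one on a shortened, virtual history. Whenever a discovery leaves the agent with a belief contained in an earlier one, it returns to that earlier point of the virtual history. To the old strategy, the objects found in the meantime then appear in a single step. This is why we admit histories that are not exact.

### 4.4 Solving the Bounded Game

A bounded history can be described by a list of readings and a *scheme*. A scheme is a sequence of letters $(U_t,l_t,i_t)$, where $i_t\in[L]=\{1,\dots,L\}$ is an index into the list. Schemes range over a finite alphabet.

A *profile* is a pair $\kappa=(s,C)$ with $s\in S_0$ and $C\subseteq[L]\times Q$. It records which readings a world can produce in which states. A *$\kappa$-path* on a scheme is a sequence $q_0,q_1,\dots$ with
$$(q_{t-1},q_t)\in\Delta(U_t,l_t)\quad\text{and}\quad(i_t,q_t)\in C$$
for all $t\geq1$. Good paths are defined like good runs.

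A *summary* is a triple $\xi=(b,j,\mu)$, where $b\in[L]$, $0\le j\le L$, and $\mu$ maps profiles to subsets of $Q$. Intuitively, $j$ readings have been introduced, those with indices $b,\dots,j$ have the current domain, and $\mu(\kappa)$ contains the possible current states under $\kappa$. The initial summary is $\xi_0=(1,0,\mu_0)$ with $\mu_0(s,C)=\{\hat s\}$. For a finite scheme $u$, let $(\mu\cdot u)(\kappa)$ be the set of last states of the $\kappa$-paths on $u$ that start in $\mu(\kappa)$.

**Definition 6 (Stage Game).** Let $\xi=(b,j,\mu)$ be a summary, $Y$ a set of profiles, and $Z$ a set of summaries. In each round of $\Gamma(\xi,Y,Z)$, the agent picks $U\subseteq\mathcal A_C$. The environment then picks a label and does one of the following.

- It picks an index $i$ with $b\le i\le j$, and the game continues.
- If $j<L$, it may instead pick the index $j+1$ and some $b'\in\{b,j+1\}$. The game then *exits* with the summary $(b',j+1,\mu\cdot u)$, where $u$ is the scheme played, including this round.

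The environment wins an exiting play if its summary is in $Z$. It wins an infinite play if, for some $\kappa\in Y$, some infinite $\kappa$-path on the scheme starts in $\mu(\kappa)$ and is not good. The agent wins all other plays.

After padding exiting plays, this condition is $\omega$-regular. An automaton tracks $\mu\cdot u$, or guesses $\kappa$, a path, and a point after which the path never rests. Stage games are therefore determined and effectively solvable. Enlarging $Y$ or $Z$ can only help the environment.

We now connect the stage games to actual readings. A list $\bar r=(r_1,\dots,r_j)$ *realizes* the profile $(s,C)$ if $C\subseteq[j]\times Q$ and some $w\in\mathcal W$ has $s_w=s$ and is such that $r_i$ fits $V^w_q$ for all $(i,q)\in C$. Let $Y(\bar r)$ be the set of profiles that $\bar r$ realizes.

A reading $r$ *extends $\bar r$ for* a summary $(b',j+1,\mu')$ if either $j=0$, or $K(r_j)\subseteq K(r)$ with equality whenever $b'\le j$. By downward induction on $j$, we define for lists of length $j$ and summaries $\xi=(b,j,\mu)$:

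- $Z(\bar r)$ is the set of summaries $\xi'=(b',j+1,\mu')$ such that $\mathrm{Lose}(\xi',\bar r\,r)$ holds for some $r$ that extends $\bar r$ for $\xi'$. It is empty if $j=L$.
- $\mathrm{Lose}(\xi,\bar r)$ holds iff the environment wins $\Gamma(\xi,Y(\bar r),Z(\bar r))$.

**Lemma 5.** *Some strategy wins all bounded histories iff $\mathrm{Lose}(\xi_0,\langle\rangle)$ does not hold.*

The environment only ever needs certain worlds and readings to exist. It never needs one to be impossible. Thus $\mathrm{Lose}$ can be expressed with existential second-order quantifiers alone.

**Lemma 6.** *Let $\mathcal W$ be the set of all admissible worlds. One can compute a sentence $\Psi$ of the form in Lemma 2 that is satisfiable iff $\mathrm{Lose}(\xi_0,\langle\rangle)$ holds. One can also compute a number $M$ such that, if $\Psi$ is satisfiable, then $\mathrm{Lose}(\xi_0,\langle\rangle)$ already holds relative to some set of at most $M$ admissible worlds.*

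### 4.5 Synthesis

Combining these results gives the main theorem.

**Theorem 1.** *Let $\mathcal G$ be a ground, situation-determined Golog program over an acyclic C² theory, let $\Phi$ be an LTLf formula over C²-fluent sentences, and let a sensor model as in Definition 2 be given.*

1. *It is decidable whether there is a successful executable policy for all admissible worlds.*
2. *If there is one, then one can construct an algorithm that computes the choices of such a policy from the observations.*
3. *One can compute a number $M$ such that there is such a policy iff every set of at most $M$ admissible worlds has a successful executable policy.*

Part 3 relates the two notions of synthesis. The condition of Hofmann and Claßen considers each world separately. Executability requires looking at several worlds together, but never at more than $M$.

### 4.6 Limits of Decidability

We have assumed free probes, exact answers, and a single agent. None of these assumptions can simply be dropped.

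**Theorem 2.** *The existence of a successful executable policy is undecidable under each of the following changes, with all other assumptions kept.*

1. ***Rationing.** One additional probe may be applied only once, to a known object of the agent's choice.*
2. ***Noise.** While a designated fluent holds, probes are answered from an arbitrary view over $\mathit{Obj}$, which the environment chooses anew in each situation.*
3. ***Two agents.** The set $\mathcal A_C$ is split between two agents, each with its own probes and labels, and each chooses according to its own observation. This holds even if the first agent observes everything that the second does.*

The third case contrasts with finite-state synthesis, where hierarchical information gives decidability (Pnueli and Rosner 1990).

## 5 Example

We return to the maintenance robot and analyse it by hand.

**Initial situation:** The valves $v_1,v_2$ and the outlets $d_1,d_2$ form $K_0$ and belong to $\mathit{Obj}$. The relation $\mathit{Next}$ is a bijection from $\mathit{Obj}\setminus\{d_1,d_2\}$ to $\mathit{Obj}\setminus\{v_1,v_2\}$, which can be stated in C². Nothing is closed, and
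$$\mathit{Leaky}(d_1),\qquad\neg\mathit{Leaky}(d_2),\qquad\forall x,y.\ \mathit{Next}(x,y)\supset(\mathit{Leaky}(x)\equiv\mathit{Leaky}(y)).$$
The fluent $\mathit{High}$ marks the segments on the upper floor and is unconstrained.

**Successor state axioms:** All fluents are rigid except the following two.
$$\Box[a]\mathit{Upstairs}\equiv a=\mathit{up}\vee\mathit{Upstairs}\wedge a\ne\mathit{down}$$
$$\Box[a]\mathit{Closed}(x)\equiv a=\mathit{close}(x)\vee\mathit{Closed}(x)$$

**Probe:** $\mathit{Obj}(y)\wedge\mathit{Next}(x,y)\wedge(\mathit{High}(x)\equiv\mathit{Upstairs})$.

**Program:** $(\mathit{up}\mid\mathit{down})^*;\,(\mathit{close}(v_1)\mid\mathit{close}(v_2))$, with all actions controllable.

**Specification:** $\mathcal F\,\exists x.\,\mathit{Closed}(x)\wedge\mathit{Leaky}(x)$.

**Results:** In an admissible world, the pipes from the two valves end in different outlets, so exactly one valve is leaky. A policy that is given the world needs one action. An executable policy also exists. It alternates between the floors until it has traced the pipe from $v_1$ to its end, and then closes the correct valve.

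No successful executable policy has a uniform bound on its number of actions. To see this, let both pipes have $k+2$ links and change floor at every segment. Take two such worlds in which the last links are swapped. Each reading reveals at most one further link of each pipe, so the worlds yield the same observations during the first $k$ moves. Yet they require different valves.

Consequently, if the loop is replaced by any fixed number of moves, no successful executable policy exists, although every single admissible world still has one.

## 6 Conclusion

We have shown that observation-based LTLf synthesis is decidable for ground, situation-determined Golog programs over acyclic C² theories. The result holds for one agent with free and exact probes, in worlds with finitely but unboundedly many perceivable objects, and it allows actions to be hidden. The proof bounds the number of different readings that the environment needs, and so avoids a finite abstraction of the agent's knowledge. The bounds come from Ramsey's theorem and are far too large for direct implementation. We leave open the exact complexity, and the case of worlds in which exploration can continue forever.

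## Appendix: Proofs

### Proof of Lemma 2

Replace the names in the sentence by pairwise disjoint singleton predicates. For example, $F(x,c)$ becomes $\exists y.\,P_c(y)\wedge F(x,y)$. Replace each nullary predicate by $\exists x.\,P(x)$ for a fresh $P$, and add that there are infinitely many elements. The result belongs to the logic of Benedikt, Kostylev, and Tan, and it is satisfiable if the original sentence has a model over $\mathcal N$.

Conversely, take a countably infinite elementary substructure of a model of the result. It satisfies the same C² sentences, and finite predicates remain finite. Identify its domain with $\mathcal N$ so that each $P_c$ becomes $\{c\}$. ∎

### Proof of Lemma 3

Call the sequence of pairs $(l_t,r_t)$ the *visible part* of a history. Suppose that a run of $w$ on a nonempty exact history avoids $\mathit{err}$. After its first step, it follows the path of a trace $z$ with the given labels. By Lemma 1 and exactness, the visible part is $\mathrm{obs}(w,z)$.

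**(1) ⇒ (2).** Let $\pi$ be successful and executable. If the visible part of $h$ is $\mathrm{obs}(w,z)$ for some $w\in\mathcal W$ and some reachable $z$, put $f(h)=\pi(w,z)\cap\mathcal A_C$. This is well defined because $\pi$ is executable. Otherwise put $f(h)=\emptyset$.

Consider a run of $w\in\mathcal W$ on an infinite exact history that follows $f$. We show by induction that it follows reachable traces. The first step leads to $s_w$, which corresponds to the empty trace. Suppose the run has reached $s$ along a reachable $z$, after the history $h$. Then $\mathrm{act}(s,f(h))=\pi(w,z)$. By Definition 1 and Lemma 1, the pair $(s,f(h))$ is not faulty. The next step therefore uses an action of $\pi(w,z)$. Finally, $(s,f(h))$ rests iff $z$ is a stop, so the run is good.

**(2) ⇒ (1).** Let $f$ win all exact histories. If $z$ leads from $s_w$ to $s$, let $h$ be the history that follows $f$ and has visible part $\mathrm{obs}(w,z)$. Put $\pi(w,z)=\mathrm{act}(s,f(h))$. The controllable part of this set is $f(h)$, which is obtained from the observation alone.

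By induction, each reachable $z$ gives a run of $w$ on $h$, and $(s,f(h))$ is not faulty. Indeed, if it were faulty, we could continue $h$ according to $f$, with label $\#$ and reading $(K,\emptyset)$ forever, where $K$ is the current domain. This history is exact and has a run that stays in $\mathit{err}$, a contradiction.

Thus $\pi$ is a policy and all its stops satisfy $\Phi$. An infinite sequence with reachable prefixes gives an infinite run. That run is good, so the sequence contains infinitely many stops.

**(2) ⇒ (3).** Given a history $h$, let $K^\circ_0=K_0$, and let $K^\circ_t$ be the least superset of $K^\circ_{t-1}$ that is closed under $R_t$. By induction, $K^\circ_t\subseteq K_t$. Replacing each $r_t$ by $(K^\circ_t,R_t|K^\circ_t)$ gives an exact history $h^\circ$, and every run on $h$ is a run on $h^\circ$. So if $f$ wins all exact histories, then $h\mapsto f(h^\circ)$ wins all histories.

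**(3) ⇒ (2)** is immediate. ∎

### Proof of Lemma 4

Let $k=2n^2+2$. A *colour* is a map from $2^{Q\times Q}$ to $2^{Q\times Q}$. By Ramsey's theorem, we can compute $N$ such that every colouring of the pairs of an $N$-element set has a monochromatic subset of size $k+1$.

Let $h$ have steps $(U_t,l_t,r_t)$. Since $B(h)\ne\emptyset$, we can fix a run $p_0,p_1,\dots$ of some world $w^*$ on $h$. For $F\subseteq Q\times Q$, define
$$T_t(F)=\{(q,q')\in\Delta(U_t,l_t)\mid(p_t,q')\in F\}.$$
This relation is monotone in $F$. We write composition of relations as a product, from left to right.

Colour each pair $t<t'$ of the given prefix lengths by the map
$$F\mapsto T_{t+1}(F)\cdots T_{t'}(F).$$
Let $t_0<\dots<t_k$ be monochromatic with colour $E$. Comparing the three pairs among $t_0,t_1,t_2$ gives
$$E(F)E(F)=E(F)\quad\text{for all }F.\tag{1}$$
We claim that the prefixes $g$ and $g'$ of lengths $t_{k-1}$ and $t_k$ satisfy $B(g')\subseteq B(g)$.

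Take any $w\in\mathcal W$ and define
$$F_t=\{(p,q)\mid r_u\text{ fits }V^w_q\text{ for all }1\le u\le t\text{ with }p_u=p\}.$$
These sets decrease as $t$ grows. Moreover, for $t\geq1$,
$$r_t\text{ fits }V^w_q\iff(p_t,q)\in F_t.\tag{2}$$
The direction from right to left is immediate. For the other direction, let $u\le t$ and $p_u=p_t$. Both $r_u$ and $r_t$ fit $V^{w^*}_{p_t}$, and $K_u\subseteq K_t$. Hence $R_u=R_t|K_u$, so $r_u$ fits every view that $r_t$ fits.

By (2), the runs of $w$ are exactly the paths from $\hat s_w$ through the relations $T_1(F_1),T_2(F_2),\dots$. For $1\le i\le k$, let $P_i$ be the product of the $T_t(F_t)$ with $t_{i-1}<t\le t_i$. Monotonicity gives
$$E(F_{t_i})\subseteq P_i\subseteq E(F_{t_{i-1}}).\tag{3}$$
In particular, $P_1\supseteq P_2\supseteq\dots\supseteq P_k$.

At most $n^2$ of the inclusions in $F_{t_0}\supseteq\dots\supseteq F_{t_k}$ are strict. Group the $k$ inclusions into $n^2+1$ consecutive pairs. Some pair contains no strict inclusion, so there is a $j$ with $1\le j<k$ and $F_{t_{j-1}}=F_{t_j}=F_{t_{j+1}}$. By (3), $P_j=P_{j+1}=E(F_{t_j})$, and by (1), $P_jP_{j+1}=P_j$. Therefore
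$$P_1\cdots P_k=P_1\cdots P_j\,P_{j+2}\cdots P_k\subseteq P_1\cdots P_j\,P_{j+1}\cdots P_{k-1},$$
where the inclusion replaces each $P_i$ with $i\ge j+2$ by $P_{i-1}$.

Apply both sides to the set of states that runs of $w$ reach at time $t_0$. This shows that $(w,q)\in B(g')$ implies $(w,q)\in B(g)$. Since $g$ and $g'$ were chosen independently of $w$, the claim follows. ∎

### Proof of Proposition 1

Let $f$ win all bounded histories. Write $K(h)$ for the last domain of a finite history $h$, with $K(\langle\rangle)=K_0$. We assign to each $h$ a *virtual history* $v(h)$, some of whose prefixes are *marked*.

The virtual history of $\langle\rangle$ is empty and has no marks. To define $v(h\cdot e)$ for a step $e$, let $g'=v(h)\cdot e$, with the marks of $v(h)$.

- **(a)** If $e$ is not a discovery in $h\cdot e$, put $v(h\cdot e)=g'$.
- **(b)** If $e$ is a discovery and some marked prefix $g$ satisfies $B(g')\subseteq B(g)$, put $v(h\cdot e)=g$ for the shortest such $g$. Marks beyond $g$ are discarded.
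- **(c)** Otherwise, put $v(h\cdot e)=g'$ and mark $g'$.

Define $f'(h)=f(v(h))$. The following invariants hold.

1. $v(h)$ is a history and $K(v(h))\subseteq K(h)$, with equality unless $v(h)$ itself is marked.
2. $B(h)\subseteq B(v(h))$.
3. If $h$ follows $f'$, then $v(h)$ follows $f$.
4. If $g_1$ and $g_2$ are marked and $g_1$ is a proper prefix of $g_2$, then $B(g_2)\not\subseteq B(g_1)$.
5. Each discovery in $v(h)$ either ends a marked prefix or directly follows one.

We check that each step preserves them. By (1), $g'$ is a history. In cases (a) and (c) its last domain is the real one, and in case (b) the result is marked, which gives (1). By (2), $B(h\cdot e)\subseteq B(g')$, and case (b) only enlarges the belief, which gives (2). Invariant (3) holds because $e$ uses the choice $f(v(h))$ and because prefixes of a history that follows $f$ also follow $f$. Invariant (4) holds because a mark is added only if case (b) fails.

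For (5), case (b) only removes steps, and in case (c) the new step ends a marked prefix. In case (a), the step $e$ can be a discovery in $g'$ only if $K(v(h))\ne K(h)$. Then $v(h)$ is marked by (1).

Now let $H$ be an infinite exact history that follows $f'$, and let $q_0,q_1,\dots$ be a run of some $w\in\mathcal W$ on $H$. By exactness, every domain in $H$ consists of names from $K_0$ and perceivable objects of $w$. Hence $H$ has finitely many discoveries. Write $H=h\cdot H'$, where $h$ contains all of them.

Only case (a) applies along $H'$. Thus $\hat H=v(h)\cdot H'$ is a history that follows $f$, and its marks are those of $v(h)$. By (2), $w$ has a run on $v(h)$ that ends in $q_{|h|}$. Continuing it with $q_{|h|+1},q_{|h|+2},\dots$ gives a run of $w$ on $\hat H$.

In particular, $B(v(h))\ne\emptyset$. By (4) and Lemma 4, there are fewer than $N$ marks. By (5), $\hat H$ has at most $2N-2$ discoveries and hence fewer than $2N$ different domains. Along the run of $w$, each reading is determined by its domain and the current state. So $\hat H$ has at most $2Nn=L$ distinct readings and is bounded.

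The run on $\hat H$ is therefore good. The original run has the same tail of states and choices, so it is good as well. ∎

### Proof of Lemma 5

**Suppose that $\mathrm{Lose}(\xi_0,\langle\rangle)$ holds.** Given a strategy $f$, we build a bounded history that defeats it. We maintain a list $\bar r=(r_1,\dots,r_j)$ and a summary $\xi=(b,j,\mu)$ such that $\mathrm{Lose}(\xi,\bar r)$ holds and $r_b,\dots,r_j$ all have the current domain.

The environment plays a winning strategy of $\Gamma(\xi,Y(\bar r),Z(\bar r))$ against the choices of $f$. If it picks an index $i\le j$, the next reading is $r_i$. If it exits with $\xi'$, then $\xi'\in Z(\bar r)$. We take a reading $r$ that witnesses this as the next reading and continue with $\xi'$ and $\bar r\,r$. Since $r$ extends $\bar r$ for $\xi'$, the domains never shrink and the invariant is preserved.

There are at most $L$ exits. The result is therefore a bounded infinite history that follows $f$, and its last stage is infinite. The environment wins that stage. So for the final list and summary, some $\kappa=(s,C)\in Y(\bar r)$ has a $\kappa$-path from $\mu(\kappa)$ that is not good.

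We have $\mu=\mu_0\cdot u$, where $u$ is the scheme played before the last stage. Hence the path extends backwards to a $\kappa$-path from $\hat s$ on the whole scheme. For any world that witnesses $\kappa\in Y(\bar r)$, this path is a run on the history. Thus $f$ does not win all bounded histories.

**Suppose that $\mathrm{Lose}(\xi_0,\langle\rangle)$ does not hold.** The agent keeps the list $\bar r$ of distinct readings, in order of first appearance, and a summary $\xi=(b,j,\mu)$. It ensures that $\mathrm{Lose}(\xi,\bar r)$ fails and that, if $j\ge1$, the index $b$ is least with $K(r_b)=K(r_j)$. It plays a winning strategy of $\Gamma(\xi,Y(\bar r),Z(\bar r))$, which exists by determinacy.

If an old reading $r_i$ recurs, then $K(r_i)=K(r_j)$, because domains never shrink. So $b\le i\le j$, and the agent treats the step as the choice of index $i$.

If a new reading $r$ occurs and $j<L$, the agent treats the step as an exit. It takes $b'=b$ if $j\ge1$ and $K(r)=K(r_j)$, and $b'=j+1$ otherwise. The resulting summary $\xi'$ is not in $Z(\bar r)$, since the agent's stage strategy is winning. As $r$ extends $\bar r$ for $\xi'$, it follows that $\mathrm{Lose}(\xi',\bar r\,r)$ fails, and the next stage can begin. On histories that have more than $L$ distinct readings or deviate from its choices, the agent picks $\emptyset$.

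Consider a bounded infinite history that follows this strategy, with final list $\bar r$ and final summary $(b,j,\mu)$. Take a run of some $w\in\mathcal W$ on it. The profile
$$\kappa=\bigl(s_w,\ \{(i,q)\in[j]\times Q\mid r_i\text{ fits }V^w_q\}\bigr)$$
belongs to $Y(\bar r)$, and the run is a $\kappa$-path from $\hat s_w$. Its part in the last stage therefore starts in $\mu(\kappa)$. The agent wins that stage, so the run is good. ∎

### Proof of Lemma 6

Represent a reading $r$ by a unary predicate $K$ and binary predicates $R_\sigma$ for $\sigma\in\Sigma$. Let $\mathrm{Read}(r)$ say that $K$ is finite, that it contains $K_0$, and that each $R_\sigma$ is contained in $K\times K$.

Represent a world $w$ by a copy of the fluent symbols, interpreted as its initial state. Then $r$ fits $V^w_q$ iff
$$\mathrm{Fit}_q(w,r)\;:=\;\bigwedge_{\sigma\in\Sigma}\forall x\forall y.\ K(x)\supset\bigl(R_\sigma(x,y)\equiv\sigma_q(x,y)\bigr).$$
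Here $\sigma_q$ is written in the copy for $w$, and is false if $q\notin S$.

For $\kappa=(s,C)$, let $\mathrm{Real}_\kappa(w,\bar r)$ be the conjunction of $\mathcal D_0$, $\iota_s$, and "$\mathit{Obj}$ is finite", all in the copy for $w$, and of $\mathrm{Fit}_q(w,r_i)$ for all $(i,q)\in C$. Let $\mathrm{Ext}_{\xi'}(\bar r,r)$ be the conjunction of $\mathrm{Read}(r)$ and the C² sentence saying that $r$ extends $\bar r$ for $\xi'$.

For $\xi=(b,j,\mu)$, define by downward induction on $j$
$$\Psi_\xi(\bar r)\;:=\;\bigvee_{(Y,Z)}\Bigl(\ \bigwedge_{\kappa\in Y}\exists w.\,\mathrm{Real}_\kappa(w,\bar r)\ \wedge\bigwedge_{\xi'\in Z}\exists r.\,\bigl(\mathrm{Ext}_{\xi'}(\bar r,r)\wedge\Psi_{\xi'}(\bar r\,r)\bigr)\Bigr).$$
The disjunction ranges over the pairs $(Y,Z)$ such that

- all profiles $(s,C)\in Y$ have $C\subseteq[j]\times Q$,
- all summaries in $Z$ have second component $j+1$, and
- the environment wins $\Gamma(\xi,Y,Z)$.

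This finite set of pairs is computable. The quantifiers $\exists w$ and $\exists r$ range over interpretations of the corresponding predicates.

By induction, the disjunct for $(Y,Z)$ says that $Y\subseteq Y(\bar r)$ and $Z\subseteq Z(\bar r)$. Since stage games are monotone in $Y$ and $Z$, the formula $\Psi_\xi(\bar r)$ is equivalent to $\mathrm{Lose}(\xi,\bar r)$.

All second-order quantifiers in $\Psi_{\xi_0}$ are existential, and none lies under a negation or a first-order quantifier. Rename their predicates apart and drop the quantifiers. The resulting sentence $\Psi$ has the form required by Lemma 2, and it is satisfiable iff $\Psi_{\xi_0}$ is true.

Let $M$ be the number of copies of the fluent symbols in $\Psi$. Given a model of $\Psi$, let $\mathcal W'$ consist of the admissible worlds among those that the copies describe. Every occurrence of $\mathrm{Real}_\kappa$ that is true in the model refers to a world of $\mathcal W'$. Hence $\Psi_{\xi_0}$ remains true when each $\exists w$ ranges only over $\mathcal W'$. By the same induction, this says that $\mathrm{Lose}(\xi_0,\langle\rangle)$ holds relative to $\mathcal W'$. ∎

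### Proof of Theorem 1

By Lemma 3 and Proposition 1, a set $\mathcal W$ of admissible worlds has a successful executable policy iff some strategy wins all bounded histories. By Lemma 5, this holds iff $\mathrm{Lose}(\xi_0,\langle\rangle)$ fails relative to $\mathcal W$.

Part 1 now follows from Lemmas 6 and 2. Part 3 follows from the second statement of Lemma 6, since a successful executable policy restricts to one for every subset of its worlds.

For part 2, we check that the constructions are effective when $\mathcal W$ is the set of all admissible worlds. An actual reading is finite, so its predicates can be defined by disjunctions of equalities with names. After substituting these definitions, membership in $Y(\bar r)$ and $Z(\bar r)$ becomes a satisfiability question as in Lemma 2. The agent's strategy in Lemma 5 is therefore computable.

The construction in Proposition 1 also needs to test whether $B(g')\subseteq B(g)$. For an admissible world $w$, the statement $(w,q)\in B(g)$ is expressed by a C²-fluent sentence $\beta_{g,q}$. This sentence is a disjunction over the state sequences that start in some $\hat s$, end in $q$, and respect the relations $\Delta$ of $g$. Each disjunct is the conjunction of $\iota_s$ and the corresponding $\mathrm{Fit}$ sentences. The inclusion fails iff
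$$\mathcal D_0\ \wedge\ \text{“$\mathit{Obj}$ is finite”}\ \wedge\ \bigvee_{q\in Q}(\beta_{g',q}\wedge\neg\beta_{g,q})$$
is satisfiable, which is decidable by Lemma 2. So $f'$ is computable, and Lemma 3 gives the required algorithm. ∎

### Proof of Theorem 2

In all three reductions, $K_0=\{c\}$ and $\mathit{Obj}(c)$ holds. We leave the conjunct $\mathit{Obj}(y)$ of probes implicit. Only nullary fluents change, and they do so under context conditions, so the theories are acyclic.

**Rationing.** It is undecidable whether a finite domino system has a doubly periodic tiling of the plane (Gurevich and Koryakov 1972). Given such a system, let $\mathcal D_0$ say the following.

- $H$ and $V$ are permutations of $\mathit{Obj}$.
- Each element of $\mathit{Obj}$ carries exactly one tile, and tiles match along $H$ and $V$.
- If the nullary fluent $G$ holds, then $P_0,\dots,P_3$ are singletons $\{o_0\},\dots,\{o_3\}$ with $H(o_0,o_1)$, $V(o_0,o_2)$, $V(o_1,o_3)$, and $H(o_2,o_3)$.

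All of this is expressible in C², and all fluents are rigid. The free probes reveal $\mathit{Obj}$, $H$, $V$, and the tiles. The rationed probe is $y=c\wedge G\wedge\neg P_0(x)$. The program is $(G?;\mathit{yes})\mid(\neg G?;\mathit{no})$, with both actions controllable, and the goal is $\top$. The agent thus succeeds iff it can determine $G$.

Suppose that there is no periodic tiling. Then every admissible world has an object at which $H$ and $V$ do not commute, since otherwise the tiles of the objects $H^iV^j(c)$ would form one. The agent applies the rationed probe to such an object. If $G$ holds, this object differs from $o_0$. So the answer is nonempty iff $G$ holds.

Suppose instead that there is a periodic tiling, and let the visible structure be a tiled torus. Whichever object $o$ the agent probes, the empty answer occurs both in a world with $\neg G$ and in a world with $G$ and $o_0=o$. So no executable policy succeeds.

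**A common gadget.** For the other two cases, fix a deterministic two-counter machine. It is undecidable whether such a machine halts from its initial configuration with empty counters (Minsky 1967). A *code* consists of a control state and two subsets of $\mathit{Obj}$, whose sizes are the counter values.

Each world contains two rigid codes $\gamma$ and $\gamma'$. The initial theory says that $\gamma'$ either equals $\gamma$ or results from it by one machine step. This can be stated in C². For example, an increment is
$$\forall x.\,(P(x)\supset P'(x))\ \wedge\ \exists^{=1}x.\,(P'(x)\wedge\neg P(x)).$$
A code is *shown* by probes that return its two sets, together with one probe per control state that returns $c$ iff the code has that state. The rest of $\mathit{Obj}$ is not revealed.

Two initially false nullary fluents $\mathit{Said}_0$ and $\mathit{Said}_1$ record answers. The goal requires at all times that

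- they are not both true,
- $\mathit{Said}_1$ is false if $\gamma$ is initial, and
- $\mathit{Said}_0$ is false if $\gamma$ is halting.

Let $\chi(\gamma)$ be $1$ if the machine halts from $\gamma$, and $0$ otherwise. By determinism, $\chi(\gamma)=\chi(\gamma')$ in every admissible world. If the machine does not halt, the goal is therefore met whenever all recorded answers equal this value. If the machine halts, fix codes $\gamma_0,\dots,\gamma_k$ of its computation, each resulting from the previous one. In the worlds considered below, $\mathit{Obj}$ contains all objects of these codes.

**Noise.** The program is $((e_0\mid e_1\mid e_2);(a_0\mid a_1))^*$. The environment actions $e_i$ have the same label and set the mode to $i$. Mode $0$ is noisy and holds initially. In mode $1$ the probes show $\gamma$, and in mode $2$ they show $\gamma'$. The controllable action $a_i$ sets $\mathit{Said}_i$ if the mode is $1$ or $2$.

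If the machine does not halt, the agent succeeds by answering with $\chi$ of the code shown, and arbitrarily if no code is shown.

If the machine halts, suppose that some executable policy succeeds. Let the environment use mode $0$ to show the empty view initially and then $\gamma_0,\dots,\gamma_k$ in successive rounds. Let $i_0,\dots,i_k$ be a sequence of answers that the policy allows. The same observations arise in the world $(\gamma_t,\gamma_{t+1})$ with mode $1$ in round $t$, mode $2$ in round $t+1$, and mode $0$ otherwise. Hence $i_t=i_{t+1}$ for all $t<k$. In the same way, the worlds $(\gamma_0,\gamma_0)$ and $(\gamma_k,\gamma_k)$ force $i_0=0$ and $i_k=1$, a contradiction.

**Two agents.** The program is $(a_0\mid a_1);(b_0\mid b_1)$. The first agent controls the $a_i$, the second controls the $b_i$, and both $a_i$ and $b_i$ set $\mathit{Said}_i$. The first agent is shown $\gamma$ from the start and sees all actions. After the first action, both agents are shown $\gamma'$. The second agent has no other probes and cannot distinguish $a_0$ from $a_1$.

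If the machine does not halt, the agents succeed by answering $\chi(\gamma)$ and $\chi(\gamma')$.

Conversely, given successful policies, select an allowed answer $g(\gamma)$ of the first agent and $g'(\gamma')$ of the second for each code. Then $g(\gamma)=g'(\gamma')$ in every admissible world. If the machine halts, this gives
$$g(\gamma_t)=g'(\gamma_{t+1})=g(\gamma_{t+1})\quad\text{for all }t<k.$$
But the goal forces $g(\gamma_0)=0$ and $g(\gamma_k)=1$, a contradiction. ∎
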